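# Removing One Output Value Can Make RCC Exponentially Larger, Except from Four Values to Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Ring (1998) studied finite-state automata (FSA) that Recurrent Cascade Correlation networks can model when their units have $k+1$ output values, but not when they have $k$. This paper shows that the extra value matters greatly even for FSA that *both* kinds of network can model. For every fixed $k\ge2$ other than $3$, there are counter-free FSA for which giving the extra value to *a single unit* makes the network exponentially smaller. There are also FSA modeled by $N$ units with $k+1$ values that $k$-valued units can model, but only with $\Omega((k+1)^N)$ layers. These bounds hold for arbitrary transfer functions and layers of any width. The second is optimal for the number of layers to within a factor $O(N^2)$. For $k=3$, in contrast, $O(N)$ units always suffice.

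## 1 Introduction

A Recurrent Cascade Correlation (RCC) network (Fahlman, 1991) is a stack of units in which the only feedback runs from a unit to itself. Ring (1998) separated the limits of this structure from those of any particular transfer function by considering the $DRU^k$, a discrete recurrent unit with at most $k$ output values and an arbitrary transfer function. His theorem compares $k+1$ values with $k$ by means of an FSA that the smaller units cannot model at all. It leaves open what the extra value is worth when the smaller units *can* do the job.

The units will here be grouped into layers. The value of unit $x$ at time $t$ is

$$V_x(t)=f_x\big(i(t),\,V_x(t-1),\,\vec V_{<x}(t)\big), \tag{1}$$

where $i(t)$ is the input symbol, $\vec V_{<x}(t)$ lists the current values of all units in lower layers, and $f_x$ is arbitrary. Ring's networks have one unit per layer, so a lower bound on layers is also a lower bound on units.

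A *configuration* is a list of values for all the units. A network with a fixed initial configuration *models* an FSA if some function of its configuration equals the output label of the FSA's state after every input word.

Fix $k\ge2$. All constants below may depend on $k$. The following will be proven.

1. For $k\neq3$, a network of $N$ units, only one of which has $k+1$ values, can require $2^{\Omega(N)}$ layers when rebuilt from $DRU^k$'s. This happens even for FSA that binary units can model.
2. For $k\ne3$, if all $N$ units have $k+1$ values, rebuilding can be possible and yet require $\Omega((k+1)^N)$ layers.
3. Whenever rebuilding is possible, $O(N^2(k+1)^N)$ layers suffice. For $k=3$ it is always possible, with $O(N)$ units.

## 2 Existing Proofs

Giles et al. (1995) and Kremer (1996) found FSA that threshold and sigmoid RCC networks cannot model. Knorozova and Ronca (2024) showed that the regular languages of sign and tanh cascades with positive recurrent weights are exactly the counter-free ones. For arbitrary discrete units, the question of *which* FSA can be modeled is answered by the theory of Krohn and Rhodes (1965), in the following terms.

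Call a finite group *$k$-small* if it has a chain of subgroups $G=G_0\ge G_1\ge\dots\ge G_\ell=1$ in which each index is at most $k$. Subgroups and quotients inherit this property, and the symmetric group $S_k$ has it. A nontrivial $k$-small group has a proper subgroup of index at most $k$.

Words act on states from the right. For a set $P$ of states, let $\Pi_P$ be the group of permutations of $P$ induced by words $u$ with $Pu=P$. An FSA is *$k$-small* if every $\Pi_P$ is $k$-small, and *counter-free* if every $\Pi_P$ is trivial. A minimal FSA can be modeled by $DRU^k$'s exactly when it is $k$-small. Sufficiency will follow from Lemma 8. The classical argument for necessity is included because it is needed twice below. It uses the standard fact that every finite monoid $T$ has an idempotent $e$ for which $eTe$ is a group with identity $e$.

**Lemma 1** *(a) Any group $H$ of maps induced by words on the configurations of a $DRU^k$ network is $k$-small. (b) A minimal FSA modeled by such a network is $k$-small, and has no more states than the network has configurations.*

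**Proof:** (a) The group $H$ acts faithfully by permutations on the image $Y$ of its identity element. Number the units from the bottom up. Agreement on the first $j$ units is an equivalence relation preserved by $H$, and each class for $j-1$ splits into at most $k$ classes for $j$. The stabilizers of the successive classes of $y\in Y$ therefore form a chain, with indices at most $k$, from $H$ to the stabilizer of $y$. Repeat inside that stabilizer for the next point of $Y$, and so on.

(b) By minimality, a reachable configuration determines the state. This gives the count. It also shows that the map a word induces on configurations determines the map it induces on states. Let $T$ be the monoid of configuration maps induced by words that permute $P$. Then $T$ maps homomorphically onto $\Pi_P$, and so does the group $eTe$. Now apply (a). ∎

The transitions of Ring's FSA generate $S_{k+1}$. This group is not $k$-small for $k=2$ or $k\ge4$, but $S_4$ has a chain with indices $2,3,2,2$. When the output may be read from all the units, Ring's theorem therefore needs the exception $k=3$.

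Less is known about *how many* units are required. Maler and Pnueli (1990) gave exponential bounds on the size of cascade decompositions in terms of the FSA. Borelli et al. (2025, 2026) proved lower bounds for cascades of reset automata and compared them with a more succinct kind of product.

The closest precedent for the method used here is the proof of Brzozowski and Knast (1978) that bounded counters require deeply nested star-free expressions. A bounded counter, however, is easy for units with arbitrary transfer functions, since they can count in binary. The FSA below must defeat every use of $k$-valued units while remaining easy with $k+1$ values. No earlier separation of this kind appears to have been published.

## 3 Details of the Proof

The hard FSA describe a walker that has a heading and a position, and that must stay inside a box. The heading is drawn from a group that is not $k$-small. Repeating a forbidden pattern of turns makes the position drift out of the box, and so the FSA itself is $k$-small. A network that can store the heading follows the walker with a few counters. A network of $DRU^k$'s can instead be misled one layer at a time, and each layer costs only a constant amount of room in the box.

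Let $G$ be a nontrivial finite group and let $X=G\times\mathbb Z^d$. Define a *walking group* to be a finitely generated group $\Gamma$ of permutations of $X$ with two properties.

- Each $\gamma\in\Gamma$ has the form
$$(g,z_1,\dots,z_d)\mapsto(g\tau,\ z_1+f_1,\ \dots,\ z_d+f_d), \tag{2}$$
where $f_i$ is a function of $g,z_1,\dots,z_{i-1}$. The homomorphism $\gamma\mapsto\tau=\tau(\gamma)$ is onto $G$.
- $\Gamma$ has no proper subgroup of index at most $k$.

The input alphabet $\Sigma$ is a finite generating set of $\Gamma$, closed under inverses. Write $[u]\in\Gamma$ for the product of a word $u$, and $|\gamma|$ for the length of a shortest word with product $\gamma$.

Let $I$ consist of the $R$ consecutive integers beginning at $-\lfloor R/2\rfloor$. The states of the *box FSA* $B_R$ are the points of $G\times I^d$ and an absorbing state $\bot$. It starts at $o=(1,0,\dots,0)$. A symbol $s$ takes $x$ to $xs$ if $xs$ is in the box, and to $\bot$ otherwise. The output is $1$ at points with heading $g=1$, and $0$ at all other states.

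**Lemma 2** *For any walking group there are words $\eta$ and $\theta(s)$, $s\in\Sigma$, with $[\eta]=1$ and $[\theta(s)]=s$, such that the following holds. However the symbols act as maps of a $k$-element set, $\eta\,\theta(s)$ acts in the same way as $\eta$.*

**Proof:** Form a one-layer network containing one $DRU^k$ for each of the finitely many ways in which $\Sigma$ can act on $k$ values. Let $\bar u$ be the map that $u$ induces on its configurations, and let $T$ be the monoid of these maps. Choose an idempotent $e$ for which $H=eTe$ is a group. By Lemma 1, $H$ is $k$-small. Put

$$E=\{([u],\bar u):\bar u\in H\}\subseteq\Gamma\times H .$$

This set is closed under products and projects onto $H$. It also projects onto $\Gamma$: if $\bar w=e$, then $\overline{wuw}\in H$ for every $u$, and $[wuw]$ ranges over $\Gamma$.

Given $(\gamma,h)\in E$, choose $(\gamma^{-1},h')\in E$. Their product $(1,hh')$ has finite order, so $(\gamma,h)$ has an inverse in $E$. Thus $E$ is a group.

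It follows that $K=\{\gamma:(\gamma,e)\in E\}$ is normal in $\Gamma$. Sending $h$ to $\gamma K$ whenever $(\gamma,h)\in E$ is a well-defined homomorphism from $H$ onto $\Gamma/K$. Hence $\Gamma/K$ is $k$-small. It must be trivial, since $\Gamma$ has no proper subgroup of index at most $k$.

Every element of $\Gamma$ is therefore the product of a word that induces $e$. Choose $\eta$ and the $\theta(s)$ to be such words. The conclusion follows from $ee=e$. ∎

Let $L$ be the greatest length of these words. It does not depend on $R$.

**Lemma 3** *If the box contains $o\gamma$ whenever $|\gamma|\le r$, where $r$ is a positive integer, then every $DRU^k$ network modeling $B_R$ has at least $r/L$ layers.*

**Proof:** Extend $\theta$ to words by substituting for each symbol. This preserves products. Define

$$w_j=\eta\;\theta(\eta)\;\theta^2(\eta)\cdots\theta^{j-1}(\eta).$$

The claim is that the configuration $C_j$ of the first $j$ layers after $w_j$ is restored by each of the words $\theta^j(s)$. For $j=0$ there is nothing to prove.

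Assume the claim for $j$. Both $\theta^j(\eta)$ and $\theta^{j+1}(s)=\theta^j(\theta(s))$ are concatenations of words $\theta^j(s')$, so both restore $C_j$. Consider any unit in layer $j+1$. When the lower layers start in $C_j$, the word $\theta^j(s')$ applies a fixed map to this unit's values. These maps define an action of $\Sigma$, under which $\theta^j(u)$ has the effect of $u$. By Lemma 2, the unit's value after $w_j\theta^j(\eta)=w_{j+1}$ is restored by $\theta^j(\theta(s))$. This proves the claim for $j+1$.

Suppose the network has $D$ layers, and choose $s\in\Sigma$ with $\tau(s)\ne1$. The words $w_D$ and $w_D\theta^D(s)$ lead to the same configuration, although their products are $1$ and $s$. The FSA gives them different outputs unless the walker leaves the box.

Let $\rho(u)$ be the largest value of $|[u']|$ over prefixes $u'$ of $u$. A prefix of $\theta(u)$ consists of $\theta(u')$, for a prefix $u'$ of $u$, followed by at most $L$ symbols. Therefore

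$$\rho(\theta(u))\le\rho(u)+L. \tag{3}$$

Each factor $\theta^j(\eta)$ of $w_D$ has product $1$, so (3) gives $\rho(w_D\theta^D(s))\le DL+1$. The walker can leave the box only if $DL+1>r$, that is, if $DL\ge r$. ∎

The small networks use a standard way of storing a group element $g$. Given a chain $G=G_0\ge\dots\ge G_\ell$, let unit $j$ record which of the $[G_{j-1}:G_j]$ cosets of $G_j$ inside $G_{j-1}g$ is $G_jg$. The first $j$ units then specify $G_jg$, and replacing $g$ by $gh$ permutes their joint values. Call this a *coset register*.

**Lemma 4** *Let $R=b^m$, and fix a chain of length $\ell$ from $G$ to $1$. Then $B_R$ is modeled by $\ell$ units whose numbers of values are the indices of the chain, $dm$ units with $b$ values, and one binary unit.*

**Proof:** Store $g$ in a coset register. Above it store the base-$b$ digits of $z_1 \bmod R$, least significant first, then those of $z_2\bmod R$, and so on. Update them by (2), evaluating each $f_i$ on the representatives in $I$.

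For every $j$, an input symbol acts as a permutation on the joint values of the first $j$ units. A unit can therefore recover the previous values of the units below it from their current values and the input. So these updates have the form (1).

The binary unit is placed on top. It recovers the previous point in the same way, and switches on permanently when the true image of that point lies outside the box. ∎

It remains to find walking groups whose box FSA are $k$-small. The constructions adapt ideas from geometry. Every finite group is the holonomy group of a compact flat manifold (Auslander and Kuranishi, 1957), and $\mathbb Z_p^2$ occurs with first Betti number zero (Hiller and Sah, 1986). For perfect holonomy one can pass to a perfect commutator subgroup (see Hillman, 2023). The last construction is a Heisenberg group extended by a rotation of order three.

**Lemma 5** *Let $k\ge2$ and $k\ne3$.*

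*(a) There is a walking group for which every $B_R$ is counter-free, the coordinates of $o\gamma$ are $O(|\gamma|^2)$, and $G$ has a chain to $1$ with one index $k+1$ and all others at most $k$.*

*(b) There is a walking group with $d=1$ for which every $B_R$ is $k$-small, the coordinate of $o\gamma$ is $O(|\gamma|)$, and $G$ is $(k+1)$-small.*

**Proof:** A word $u$ that permutes a set $P$ of states of $B_R$ acts on $P\setminus\{\bot\}$ as $[u]$ does. It is therefore enough to examine the groups that $\Gamma$ induces on finite subsets of $X$.

Three constructions are used. In the first two, the increments $f_i$ depend only on $g$, so coordinates grow at most linearly. In those two cases the kernel $M$ of $\tau$ is a finitely generated abelian group of finite index, so $\Gamma$ is finitely generated. Also, an element of $M$ translates each set $\{g\}\times\mathbb Z^d$, so it fixes pointwise any finite set that it preserves.

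*First construction.* Suppose $G$ is nontrivial and perfect, with no proper subgroup of index at most $k$. Choose a nonempty set $\mathcal C\subseteq G\setminus\{1\}$, and use one coordinate $z_c$ for each $c\in\mathcal C$. Let $q_c$ be the order of $c$. Working coset by coset, choose $\phi_c:G\to\mathbb Z/q_c\mathbb Z$ with $\phi_c(cg)=\phi_c(g)+1$.

Let $\Gamma_0$ consist of all maps (2) whose increments $f_c:G\to\mathbb Z$ satisfy

$$f_c(cg)=f_c(g),\qquad f_c(g)\equiv\phi_c(g\tau)-\phi_c(g)\pmod{q_c}. \tag{4}$$

These conditions are preserved by composition and inversion. Every $\tau$ occurs, as is seen by taking least nonnegative residues.

Let $\Gamma$ be the commutator subgroup $\Gamma_0'$. Since $G$ is perfect, both $\Gamma_0'$ and $\Gamma_0''$ map onto $G$. The abelian kernel of $\tau$ in $\Gamma_0$ therefore maps onto $\Gamma_0/\Gamma_0''$. This quotient is thus abelian, so $\Gamma_0'=\Gamma_0''$ and $\Gamma$ is perfect.

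For any homomorphism $\psi:\Gamma\to S_k$, the group $\psi(\Gamma)/\psi(M)$ is a $k$-small quotient of $G$, and is thus trivial. So $\psi(\Gamma)$ is both abelian and perfect, and is trivial too. Hence $\Gamma$ has no proper subgroup of index at most $k$.

Suppose $\gamma$ satisfies $g\tau=cg$ for some $g\in G$ and $c\in\mathcal C$. Then $g\tau^j=c^jg$. By (4), $\gamma^j$ adds $jf_c(g)$ to $z_c$, where $f_c(g)\equiv1\pmod{q_c}$. Consequently,

$$\text{the $\gamma$-orbit of $(g,z)$ is infinite whenever } g\,\tau(\gamma)\,g^{-1}\in\mathcal C. \tag{5}$$

For (a) with $k\ge4$, take $G=A_{k+1}$ and $\mathcal C=G\setminus\{1\}$. This group is nonabelian and simple, of order greater than $k!$, so it meets the assumptions. Successive point stabilizers give the required chain. By (5), only elements of $M$ preserve a nonempty finite set, so $B_R$ is counter-free.

For (b) with $k+1$ composite, note that $k\ge5$, so $A_{k+1}$ is not $k$-small. Let $G$ be minimal among the subgroups of $S_{k+1}$ that are not $k$-small. It has no proper subgroup of index at most $k$, since such a subgroup would be $k$-small and would make $G$ so. All primes dividing $|G|$ are at most $k$, so $G$ is perfect.

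Take $\mathcal C=\{c\}$ for any $c\ne1$. Let $\Delta\le\Gamma$ be the stabilizer of a finite set containing a point $(g,z)$. By (5), $\tau(\Delta)$ omits $g^{-1}cg$. It is therefore a proper subgroup of $G$, and is $k$-small. The group induced on the set is a quotient of $\tau(\Delta)$, so it is $k$-small as well.

*Second construction.* This proves (b) when $p=k+1$ is prime. Let $G=\mathbb F_p^2$, written additively. For $\tau=(a,b)$ put

$$h_\tau(x,y)=a(x^{p-1}-y^{p-1})+b\,y^{p-1}.$$

Let $\Gamma$ consist of the maps $(g,z)\mapsto(g+\tau,z+f(g))$ such that $\sum_g f(g)=0$ and $f \bmod p$ equals $h_\tau$ plus a polynomial of total degree at most $p-2$. This is a group, because $h_\tau$ is linear in $\tau$ and translations change it only in lower degrees. Every $\tau$ occurs: the values of $h_\tau$ sum to zero modulo $p$, so they have integer lifts with sum zero.

The sum $\sum_{j\in\mathbb F_p}j^m$ is $0$ for $0\le m\le p-2$ and is $-1$ for $m=p-1$. Hence $\gamma^p$ fixes $g$ and adds to $z$ the integer

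$$\sum_{j=0}^{p-1}f(g+j\tau)\equiv-h_\tau(\tau)=-(a^p-ab^{p-1}+b^p)\pmod p .$$

The last expression is $-a$ if $b=0$, and $-b$ otherwise. Thus all orbits of $\gamma$ are infinite when $\tau\ne0$, and $B_R$ is counter-free.

Let $\psi:\Gamma\to S_{p-1}$ be a homomorphism. Its image has order prime to $p$, so it equals $\psi(M)$ and is abelian. For $\gamma\in M$, the product of the $p^2$ conjugates of $\gamma$ by coset representatives of $M$ is the identity, because $\sum_g f(g)=0$. Therefore $\psi(\gamma)^{p^2}=1$, and so $\psi(\gamma)=1$. Hence $\psi$ is trivial, as required.

*Third construction.* This proves (a) for $k=2$. The walker moves on the triangular lattice and records a signed area. Let $\omega=e^{2\pi i/3}$ and $\Omega(v,v')=\frac{2}{\sqrt3}\operatorname{Im}(\bar vv')$. On $\mathbb Z[\omega]$ this form is integer-valued, alternating and invariant under rotation by $\omega$. It follows that

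$$(v,t)(v',t')=\big(v+\omega^tv',\ t+t'+3\,\Omega(v,\omega^tv')\big)$$

makes $\mathbb Z[\omega]\times\mathbb Z$ a group.

If $t\equiv0\pmod 3$, then $(v,t)^j=(jv,jt)$. If $t\equiv\pm1\pmod3$, direct multiplication gives

$$(v,t)^3=\big(0,\ 3(t\pm|v|^2)\big). \tag{6}$$

This is not the identity, since $|x+y\omega|^2\equiv(x+y)^2\equiv0$ or $1\pmod3$. So the group is torsion-free, and right multiplication by a nonidentity element preserves no nonempty finite set.

Identify the group with $X=\mathbb Z_3\times\mathbb Z^3$ by $(x+y\omega,t)\mapsto(t\bmod3,\,x,\,y,\,\lfloor t/3\rfloor)$. Right multiplications have the form (2). Let $\Gamma$ be generated by $a=(0,-2)$ and $b=(1,1)$. It maps onto $\mathbb Z_3$, and a word of length $r$ has $|v|=O(r)$ and $|t|=O(r^2)$.

Since $ab=(\omega,-1)$, Equation 6 gives $a^3=b^{-3}=(ab)^3$. These relations force every homomorphism $\Gamma\to\mathbb Z_2$ to be trivial, so $\Gamma$ has no subgroup of index two. ∎

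**Theorem 1** *Let $k\ge2$ and $k\ne3$. There is a constant $\kappa>0$ such that the following hold for all sufficiently large $N$, with input alphabets independent of $N$.*

*(a) Some counter-free FSA is modeled by one $DRU^{k+1}$ together with $N-1$ $DRU^k$'s. Networks of $DRU^k$'s alone can model it, but need at least $2^{\kappa N}$ layers.*

*(b) Some FSA is modeled by $N$ $DRU^{k+1}$'s. Networks of $DRU^k$'s can model it, but need at least $\kappa(k+1)^N$ layers.*

**Proof:** For (a), take the group and chain of Lemma 5(a), and put $R=2^m$ with $m=\lfloor(N-\ell-1)/d\rfloor$. Lemma 4 supplies the small network, padded with idle units if necessary. Lemma 3 applies with $r=\Omega(\sqrt R)$.

For (b), take the group of Lemma 5(b) and a chain with indices at most $k+1$. Put $R=(k+1)^{N-\ell-1}$. Lemma 4 uses $N$ units, and Lemma 3 applies with $r=\Omega(R)$.

Both FSA are $k$-small, so $DRU^k$ networks can model them by Lemma 8 below. ∎

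## 4 A Nearly Matching Upper Bound

The usual holonomy decomposition (Eilenberg, 1976) gives an exponential bound on the number of levels for an $n$-state FSA. With $n=(k+1)^N$, this would leave room for a doubly exponential version of Theorem 1. The construction below uses the same groups $\Pi_P$, but needs only $O(n\log^2n)$ layers. It cuts the input into nested blocks, in the spirit of factorization forests (Simon, 1990) and of Jecker's (2021) Ramsey bounds for monoids.

Fix an FSA with state set $Q$ of size $n\ge2$. For nonempty sets of states, write $P\sim P'$ if $Pu=P'$ and $P'v=P$ for some words $u,v$. In that case $u$ restricts to a bijection from $P$ to $P'$. Its inverse is also induced by a word, because some power of $uv$ is the identity on $P$. Call a pair of words $(x,y)$ *smooth* if $Qxy=Qy$ and $Qx\sim Qy$.

The input is processed by a sequence of *stages*, each holding a list that is initially empty. Input symbols are blocks of level $0$. Stage $j\ge1$ appends each arriving block of level $j-1$ to its list. If the list then ends in a pair that is not smooth, the stage concatenates the whole list into a block of level $j$, passes it on in the same time step, and empties the list.

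**Lemma 6** *No block of level $3\lceil n\log_2(2n)\rceil$ is ever formed.*

**Proof:** Suppose $u$ is injective on a nonempty set $P$. Let $\mu(P,u)$ count the sets equivalent to $Pu'$ for at least one prefix $u'$ of $u$, including the empty prefix and $u$ itself. It will be shown that if $u$ is a block of level $3i$, then

$$\mu(P,u)\ge2^i(2n)^{|P|-n}. \tag{7}$$

This is clear for $i=0$. A block $u$ of level $3i+3$ begins with three blocks $u_1,u_2,u_3$ of level $3i+1$. Put $P_1=Pu_1$ and $P_2=Pu_1u_2$.

Suppose first that $P_1\not\sim P_2$. Then the successive images of $P$ cannot visit the same class during both $u_1$ and $u_3$. Each of these words contains a block of level $3i$. Adding the two inductive bounds gives (7) for $i+1$.

Suppose instead that $P_1\sim P_2$. Throughout $u_2$, the images of $P$ stay in one class $\mathcal K$. The word $u_2$ ends in two blocks $x,y$ of level $3i$ that do not form a smooth pair. If $|Qx|=|Qy|=|P|$, the images of $P$ just after $x$ and just after $y$ would be $Qx$ and $Qy$, and the pair would be smooth. So one of the two blocks, say $v$, has $|Qv|>|P|$.

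Let $S\in\mathcal K$ be the image of $P$ on entering $v$. One state can be added to $S$ to give a set $S^+$ on which $v$ is still injective. Every set counted by $\mu(S^+,v)$ has the form $S^+v'h$, where $v'$ is a prefix of $v$ and the action of $h$ on $S^+v'$ can be undone by a word. This set contains $Sv'h$, and $Sv'h\sim Sv'\in\mathcal K$. Each member of $\mathcal K$ has at most $n$ one-state extensions, so

$$\mu(P,u)\ge|\mathcal K|\ge\frac{\mu(S^+,v)}{n}\ge\frac{2^i(2n)^{|P|+1-n}}{n}=2^{i+1}(2n)^{|P|-n}.$$

This proves (7). Finally, every word is injective on a singleton $P$, and then $\mu(P,u)\le n$. Hence $2^i<(2n)^n$ for any block of level $3i$. ∎

The next lemma uses a theorem of Babai, Cameron and Pálfy (1982): for each $B$ there is a $c$ such that every primitive permutation group of degree $m$ whose nonabelian composition factors have order at most $B$ has order at most $m^c$.

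**Lemma 7** *Let $G$ be a $k$-small permutation group on at most $n$ points, and let $q$ be one of them. There is a chain of length $O(\log n)$, with indices at most $k$, from $G$ to a subgroup fixing $q$.*

**Proof:** If $G$ moves $q$, partition the orbit of $q$ into $m\ge2$ equal parts that $G$ permutes primitively. Let $K$ be the kernel of this action. The composition factors of $G/K$ are simple and $k$-small, so they embed in $S_k$. Hence $|G/K|\le m^c$, and there is a chain from $G$ to $K$ with indices at most $k$ and length at most $c\log_2m$.

The orbit of $q$ under $K$ is smaller by a factor of at least $m$. Repeating the argument gives total length at most $c\log_2n$. ∎

**Lemma 8** *Every $k$-small FSA with $n\ge2$ states is modeled by a $DRU^k$ network with $O(n\log^2n)$ layers and $O(n^2\log^2n)$ units, regardless of the size of its alphabet.*

**Proof:** Units may be allowed to read the *previous* values of lower units as well as their current values. To arrange this, put a binary clock at the bottom of the network. Just above each unit add two more, which copy it at even and at odd times respectively and otherwise hold their values. Give them the same initial value as the original. This multiplies the numbers of units and layers by a constant.

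For each pair $P\sim P'$, fix a bijection $\beta_{P,P'}:P\to P'$ induced by a word, with $\beta_{P,P}$ the identity. Represent a block by the map it induces on $Q$. Each stage has four registers, listed from the bottom up:

| Register | Contents | Layers | Units |
|:--:|:--|:--:|:--:|
| $\lambda$ | most recently received block | $1$ | $O(n\log n)$ |
| $\epsilon$ | whether the list is empty | $1$ | $1$ |
| $\varphi$ | first block of the list | $1$ | $O(n\log n)$ |
| $\pi$ | an element of $\Pi_P$, where $P=Q\varphi$ | $O(\log n)$ | $O(n\log n)$ |

The registers $\lambda$ and $\varphi$ are written in binary. The register $\pi$ consists of $n$ coset registers side by side. The one for $q\in P$ uses the chain of Lemma 7, and so determines $q\pi$. Its units read $P$ from $\varphi$ in order to know which chain is in use.

Consecutive blocks in a stored list form smooth pairs, so all their images are equivalent to $P$. The invariant is that a nonempty list induces the map

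$$\varphi\,\pi\,\beta_{P,Q\lambda}. \tag{8}$$

When a block $y$ arrives there are three cases, decided from the previous register values.

- If the list is empty, set $\varphi=y$ and $\pi=1$, and mark the list nonempty.
- If it is nonempty and $(\lambda,y)$ is smooth, multiply $\pi$ on the right by $\beta_{P,Q\lambda}\;y\;\beta_{P,Qy}^{-1}$, which belongs to $\Pi_P$.
- Otherwise, pass on the map (8) followed by $y$, and mark the list empty.

In every case, set $\lambda=y$. When no block arrives, nothing changes. These rules preserve (8).

By induction on the stages, the arrival of a block and the map it induces are functions of the input and the previous values of lower stages. Each unit therefore needs only the input, its own previous value and values from lower layers.

By Lemma 6, $O(n\log n)$ stages suffice. Concatenating their lists from the highest stage down gives the whole input. The configuration therefore determines the state of the FSA. ∎

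**Theorem 2** *Let $k\ge2$, and let an FSA be modeled by $N$ $DRU^{k+1}$'s. If some $DRU^k$ network models it, then one does so with $O(N^2(k+1)^N)$ layers and $O(N^2(k+1)^{2N})$ units. If $k=3$, a network of $O(N)$ $DRU^3$'s always models it.*

**Proof:** By Lemma 1(b), applied to both networks, the minimal equivalent FSA has at most $(k+1)^N$ states and is $k$-small. Lemma 8 gives the first statement.

For $k=3$, regard each unit as a four-state FSA that outputs its state. Its input symbol consists of $i(t)$ and the current values of the lower units. All subgroups of $S_4$ are $3$-small, so Lemma 8 replaces this FSA by a bounded number of $DRU^3$'s. Make these replacements from the bottom up, decoding each original unit's value from the units that replace it. ∎

## 5 Conclusion

The boundary that Ring identified between $k$ and $k+1$ values governs the size of RCC networks as well as what they can compute. For every $k\ge2$ except $3$, one larger unit can save exponentially many smaller ones, and it does so by storing a group that never appears in the counter-free FSA being modeled. For these $k$, when $N$ larger units can be replaced at all, the worst-case number of layers is $(k+1)^N$ up to a factor $O(N^2)$.

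The worst-case number of *units* is determined less sharply. It is $2^{\Theta(N)}$, but the proofs leave the base of the exponential between $k+1$ and $(k+1)^2$. The results concern units with finitely many values and make no claim about real-valued units of unlimited precision.
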